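# Separate step sizes for $P_*(\kappa)$-LCPs: admissible matrices, their handicap and an exact rate of convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** In linear optimization the primal and dual variables may be moved with different step sizes, and Derbal and Kebbiche use such a rule for $P_*(\kappa)$-linear complementarity problems. We ask when this is legitimate and what it achieves. For a strictly feasible problem with an indecomposable matrix of order $n\ge2$, groups of variables can have independent step sizes without loss of feasibility exactly when the matrix is, up to a permutation, of the *split* form $\left(\begin{smallmatrix}0&-A\\ B^T&0\end{smallmatrix}\right)$. For every split $P_*$-matrix we express the handicap $\hat\kappa$ exactly through the minors of $A$ and $B$. We prove that minimizing the gap over the two groups in turn, one linear program at a time, has worst-case contraction factor exactly $4\hat\kappa/(1+4\hat\kappa)$, whatever the dimension. For these matrices, a row scaling found in $O(n^2)$ operations brings $1+4\hat\kappa$ down to at most the cube of its optimal value. Split problems are more than rescaled linear programs, and discounted turn-based stochastic games reduce to them in polynomial time.

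*2020 Mathematics Subject Classification.* Primary 90C33; Secondary 90C51, 52C40.

*Keywords.* Linear complementarity problem, step size, handicap, sufficient matrix, stochastic game.

## 1. Introduction

Given a $P_*(\kappa)$-matrix $M\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, the linear complementarity problem (LCP) asks for vectors $x,s$ with

$$s=Mx+q,\qquad xs=0,\qquad x\ge0,\ s\ge0. \tag{1.1}$$

Kojima et al. [13] introduced this class and solved it by interior-point methods (IPMs). Väliaho [21] identified the $P_*$-matrices with the sufficient matrices of Cottle et al. [5], and gave a recursive procedure for the smallest valid $\kappa$, called the handicap [22]. Lesaja and Roos [15] extended the kernel function analysis of Bai et al. [1] to (1.1). Recently, E.-Nagy and Végh [9] replaced the handicap in the complexity by its best value under row scalings. They use the ellipsoid method and point out that they have no algorithm for finding a nearly optimal scaling. Ma et al. [16] characterized the handicap by a supremum of operator norms, and reduced the gap $x^Ts$ by a constant factor in $O(\min\{\sqrt n(1+\kappa),\,n^{9/8}\sqrt{1+\kappa}\})$ Newton steps.

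Our question comes from the experiments of Derbal and Kebbiche [8], who study the kernel function

$$\psi(t)=\frac{t^2-1-\log t}{2}+\frac{e^{t^{-p}-1}-1}{2p},\qquad p\ge1. \tag{1.2}$$

Their analysis uses one step size. Their best numerical results come from a "practical choice" with one step size $\alpha_x$ for $x$ and another, $\alpha_s$, for $s$. Such a step creates the residual $(\alpha_s-\alpha_x)\Delta s$ in the equation $s=Mx+q$. Unequal step sizes have been studied for infeasible IPMs, which correct residuals [6], [12], but the method of [8] is a feasible one. So we ask:

*Which $P_*(\kappa)$-LCPs admit separate step sizes, for some division of the $2n$ variables into groups? How much progress can the groups make on their own? Are such problems only linear programs (LPs) in disguise?*

We obtain the following answers.

1. A strictly feasible problem with an indecomposable matrix and $n\ge2$ admits separate step sizes exactly when, after a permutation, $M=\left(\begin{smallmatrix}0&-A\\ B^T&0\end{smallmatrix}\right)$ (Theorem 3.1). We call such a matrix split.
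2. For a split $P_*$-matrix with handicap $\hat\kappa$, the number $1+4\hat\kappa$ is the largest factor by which one pivot changes the ratio of corresponding minors of $B$ and $A$ (Theorem 4.1). This gives, for split matrices and up to a cube, the preconditioner that is missing in [9] (Theorem 4.2).
3. If the two groups minimize the gap in turn, the worst-case contraction factor is exactly $4\hat\kappa/(1+4\hat\kappa)$, for each split $P_*$-matrix (Theorems 5.1 and 5.2). Unlike the bound of [16], this one does not involve $n$ and needs no interior point. It counts LPs, which cost more than Newton steps.
4. Discounted turn-based stochastic games reduce to split $P_*$-LCPs (Theorem 6.1). The reductions in [10], [11] lead to $P$-matrices or their block generalization. Ours leads to a matrix all of whose minors have the same signs as those of the skew-symmetric matrix of an LP.

Several ingredients are known. The qualitative part of Theorem 4.1 rests on the equivalence between the descriptions of an oriented matroid by minors and by sign vectors [3]. Pairs of subspaces with equal sign vectors also appear in the generalized Birch theorem [18]. Alternating LPs is a classical method for bilinear programs [14], and Mangasarian [17] applied successive LPs to another bilinear form of the LCP. Stationary points of the gap solve (1.1) for row sufficient matrices [5]. Theorem 4.2 is modelled on the rescaling of circuit imbalances in [7]. To our knowledge, the formula for the handicap, the exact rate and the reduction are new.

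Section 2 recalls basic facts, and Section 3 determines the admissible groupings. Section 4 studies split matrices, and Section 5 analyses the alternating algorithm. Games are treated in Section 6. Examples and conclusions follow in Sections 7 and 8.

Products and inequalities of vectors are componentwise. We write $e$ for the all-one vector and $e_j$ for the unit vectors. For a vector $w$ we put $w_\pm=\max(\pm w,0)$ and $\sigma_\pm(w)=e^Tw_\pm$. Signs take the three values $+,0,-$.

## 2. Preliminaries

**Definition 2.1.** [13] *For $\kappa\ge0$, a matrix $M$ is a $P_*(\kappa)$-matrix if $\sigma_-(u\,Mu)\le(1+4\kappa)\,\sigma_+(u\,Mu)$ for all $u\in\mathbb R^n$.*

The union of these classes is $P_*$. The handicap $\hat\kappa(M)$ is the least valid $\kappa$, and it is $\infty$ if $M\notin P_*$. We put

$$K(M)=1+4\hat\kappa(M),\qquad K^*(M)=\inf\{K(DM): D\text{ positive diagonal}\}.$$

The *graph* of $M$ joins $i\ne j$ when $m_{ij}\ne0$ or $m_{ji}\neq0$. We call $M$ *indecomposable* if this graph is connected. In general, (1.1) falls apart into independent problems, one for each component.

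The interior-point condition (IPC) means that there is a strictly feasible pair, that is, $x,s>0$ with $s=Mx+q$.

**Proposition 2.1.** [13] *Let $M\in P_*$. Then $\operatorname{diag}(s)+\operatorname{diag}(x)M$ is nonsingular for all $x,s>0$. Under the IPC, (1.1) has a solution, and for each $\mu>0$ there is a strictly feasible pair with $x_\mu s_\mu=\mu e$.*

Fix a twice continuously differentiable kernel function $\psi$ with $\psi'(1)=0$ and $\psi''(1)>0$, for example (1.2). Its search direction at a strictly feasible pair is defined by

$$\Delta s=M\Delta x,\qquad s\Delta x+x\Delta s=-\mu v\,\psi'(v),\qquad v=\sqrt{xs/\mu}. \tag{2.1}$$

We need two more known facts. For the first, see also [9, Lemma 2.6].

**Lemma 2.1.** *If $M\in P_*$, $m_{ii}=0$ and $j\ne i$, then $m_{ij}$ and $m_{ji}$ are both zero or both nonzero.*

*Proof.* For $u=te_i+e_j$, the only possibly nonzero entries of $u\,Mu$ are $tm_{ij}$ and $tm_{ji}+m_{jj}$. If exactly one of $m_{ij},m_{ji}$ were nonzero, one entry could tend to $-\infty$ with the other fixed. □

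A nonzero vector of a subspace is *elementary* if its support is minimal.

**Proposition 2.2.** [19] *Every vector $h$ of a subspace is a sum of elementary vectors $h^k$ of that subspace such that $h^k_j\ne0$ implies $h^k_jh_j>0$.*

## 3. Problems that admit separate step sizes

**Definition 3.1.** *A grouping is a partition of the variables $x_1,\dots,x_n,s_1,\dots,s_n$. It is admissible if the step along (2.1) preserves the equation $s=Mx+q$ for every strictly feasible pair, every $\mu>0$ and every choice of one positive step size per group.*

**Lemma 3.1.** *Let $M\in P_*$ and let the IPC hold. A grouping is admissible if and only if $s_i$ and $x_j$ lie in the same group whenever $m_{ij}\neq0$.*

*Proof.* Let $\alpha(\cdot)$ denote the step size of a variable. After the step, the $i$-th entry of $s-Mx-q$ is

$$\sum_k m_{ik}\,\big(\alpha(s_i)-\alpha(x_k)\big)\,\Delta x_k. \tag{3.1}$$

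So the condition is sufficient.

Conversely, give different groups different step sizes. Take $x=x_\mu+te_j$ and $s=s_\mu+tMe_j$ with $t$ small. Then

$$-\mu v\,\psi'(v)=-\tfrac12\psi''(1)\,t\,(s_\mu e_j+x_\mu Me_j)+o(t).$$

Proposition 2.1 gives $\Delta x=-\frac12\psi''(1)\,t\,e_j+o(t)$. Dividing (3.1) by $t$ and letting $t\to0$, we get $m_{ij}(\alpha(s_i)-\alpha(x_j))=0$. □

In particular, the grouping into $x$ and $s$ is admissible only for $M=0$. Other groupings can do better.

**Definition 3.2.** *A matrix is split if it has the form*

$$M=\begin{pmatrix}0&-A\\ B^T&0\end{pmatrix},\qquad A,B\in\mathbb R^{m\times(n-m)},\quad 1\le m<n.$$

For a split matrix we write $x=(x',x'')$ with $x'\in\mathbb R^m$, and likewise for $s$ and $q$. We put

$$y=(s',x''),\qquad z=(x',s'').$$

**Theorem 3.1.** *Let $M\in P_*$ be indecomposable, let $n\ge2$ and let the IPC hold. An admissible grouping with more than one group exists if and only if $M$ is split after a simultaneous permutation of its rows and columns. This grouping is then unique, and its groups are $y$ and $z$.*

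*Proof.* For a split matrix, the grouping into $y$ and $z$ is admissible by Lemma 3.1.

Now take an admissible grouping with more than one group. If $x_i$ and $s_i$ shared a group for every $i$, then Lemma 3.1 and connectivity would leave only one group. Hence some index $i$ has $x_i\in G$ and $s_i\in G'$ with $G\ne G'$, and so $m_{ii}=0$.

By Lemma 2.1, each neighbour $j$ of $i$ has $m_{ij}\ne0$ and $m_{ji}\neq0$. Therefore $x_j\in G'$ and $s_j\in G$. Repeating this argument along the graph, we find that every index has one variable in $G$ and the other in $G'$, that the diagonal of $M$ is zero, and that neighbours have opposite types. Thus $M$ is split. Uniqueness follows because a connected graph has at most one bipartition. □

Let $U$ and $V$ be the row spaces of $\bar A=[\,I\ \ A\,]$ and $\bar B=[\,I\ \ B\,]$. Since $xs=yz$, a split LCP reads

$$y\in\mathcal P=\{y\ge0:\bar Ay=q'\},\qquad z\in\mathcal Q=\{z\ge0: z-(0,q'')\in V\},\qquad yz=0. \tag{3.2}$$

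For $A=B$ these are the optimality conditions of an LP. In general, the primal and dual constraints use different matrices.

## 4. Properties of split matrices

Let $M$ be split. The change of variables above, with $q=0$, shows that

$$\{x\,Mx: x\in\mathbb R^n\}=\{uh: u\in U^\perp,\ h\in V\}. \tag{4.1}$$

For an $m$-element set $J$ of columns, put $a_J=\det\bar A_J$ and $b_J=\det\bar B_J$. Up to a common sign, these are corresponding minors of $A$ and $B$, and minors of all orders occur. For $J_0=\{1,\dots,m\}$ both equal $1$.

We call $A$ and $B$ *sign-equivalent* if $a_J$ and $b_J$ have the same sign for every $J$. In that case $J$ is a *basis* if $a_J\neq0$, and we define

$$r_J=\frac{b_J}{a_J}>0,\qquad R=\max\Big\{\frac{r_{J'}}{r_J}:\ J,J'\text{ bases},\ |J\setminus J'|\le1\Big\}. \tag{4.2}$$

Interchanging $A$ and $B$ does not change $R$.

**Lemma 4.1.** *Let $a_Jb_J\ne0$, $i\in J$, $j\notin J$ and $J'=(J\setminus\{i\})\cup\{j\}$. There are $u\in U^\perp$ and $h\in V$ with*

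$$u_ih_i=-\frac{a_{J'}}{a_J},\qquad u_jh_j=\frac{b_{J'}}{b_J},\qquad u_kh_k=0\quad(k\ne i,j).$$

*Proof.* Index the rows of the tableaux $T^A=\bar A_J^{-1}\bar A$ and $T^B=\bar B_J^{-1}\bar B$ by $J$. Let $h$ be row $i$ of $T^B$. Let $u_j=1$, $u_k=-T^A_{kj}$ for $k\in J$, and $u_k=0$ otherwise. Then $h\in V$ and $u\in U^\perp$.

The only possibly nonzero products are $u_ih_i=-T^A_{ij}$ and $u_jh_j=T^B_{ij}$. By Cramer's rule, $T^A_{ij}=\pm a_{J'}/a_J$ and $T^B_{ij}=\pm b_{J'}/b_J$, with the same choice of sign. Replace $u$ by $-u$ if necessary. □

**Lemma 4.2.** *Suppose that $u\in U^\perp$, $h\in V$ and $uh\le0$ always imply $uh=0$. Then $A$ and $B$ are sign-equivalent.*

*Proof.* Let $a_Jb_J>0$ and take $J',u,h$ as in Lemma 4.1. The hypothesis, applied to $u$ and to $-u$, shows that $a_{J'}$ and $b_{J'}$ have the same sign.

Every set $J$ with $a_J\ne0$ can be reached from $J_0$ by single exchanges through sets with the same property. By induction, $a_Jb_J>0$ for all of them. The same argument applies to the sets with $b_J\ne0$. □

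The next lemma passes from one subspace to the other with a bounded relative change in every coordinate.

**Lemma 4.3.** *Let $A$ and $B$ be sign-equivalent. For each $h\in V$ there is $\lambda\in[1/R,1]^n$ with $\lambda h\in U$. The same holds with $U$ and $V$ interchanged.*

*Proof.* First let $h=\bar B^Tw$ be elementary. The columns of $\bar B$ orthogonal to $w$ span a hyperplane, since otherwise the support of $h$ could be reduced. Let $S$ index $m-1$ independent columns among them. Then $h_j=c\det[\bar B_S,\bar B_j]$ for all $j$, with a constant $c\neq0$.

Define $g_j=c\det[\bar A_S,\bar A_j]$. This is a linear function of the column $\bar A_j$, so $g\in U$. If $S\cup\{j\}$ is a basis, then $g_j=h_j/r_{S\cup\{j\}}$. Otherwise $g_j=h_j=0$.

Any two of the bases $S\cup\{j\}$ differ by one exchange. Let $r$ be the least of their ratios. Put $\lambda_j=r/r_{S\cup\{j\}}$ on the support of $h$, and $\lambda_j=1$ elsewhere. Then $\lambda\in[1/R,1]^n$ and $\lambda h=rg\in U$.

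For general $h$, write $h=\sum_kh^k$ as in Proposition 2.2, and choose $\lambda^k$ for each $h^k$. If $h_j\ne0$, put $\lambda_j=\sum_k\lambda^k_jh^k_j/h_j$, which is a convex combination of the $\lambda_j^k$. If $h_j=0$, put $\lambda_j=1$. Then $\lambda h=\sum_k\lambda^kh^k\in U$. The last assertion follows by symmetry. □

**Theorem 4.1.** *For a split matrix $M$ the following are equivalent:*

*(a) $M\in P_*$;*

*(b) $A$ and $B$ are sign-equivalent;*

*(c) every vector of $V$ has the sign pattern of a vector of $U$.*

*If they hold, then $1+4\hat\kappa(M)=R$, with $R$ defined in (4.2).*

*Proof.* Condition (a) implies the hypothesis of Lemma 4.2, by (4.1). So does (c). Indeed, if $g\in U$ has the sign pattern of $h$ and $uh\le0$, then $ug\le0$ and $u^Tg=0$, so that $ug=0$ and $uh=0$. Hence each of (a) and (c) implies (b).

Assume (b). Lemma 4.3 gives (c). It also gives, for $u\in U^\perp$ and $h\in V$,

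$$0=u^T(\lambda h)\le\sigma_+(uh)-\frac1R\,\sigma_-(uh).$$

By (4.1), this proves (a) and $K(M)\le R$.

Finally, let two bases $J,J'$ differ by one exchange. The two products in Lemma 4.1 have opposite signs, and $|u_jh_j|/|u_ih_i|=r_{J'}/r_J$. Choosing the sign of $u$ so that $u_jh_j<0$, we obtain $K(M)\ge r_{J'}/r_J$. Since also $K(M)\ge1$, we have $K(M)\ge R$. □

**Remark 4.1.** Each minor of $M$ either vanishes because of the block pattern or is, up to sign, a minor of $A$ times a minor of $B$. So under (b), all minors of $M$ have the same signs as those of the skew-symmetric matrix obtained by replacing $B$ with $A$.

### 4.1. A nearly optimal scaling

Let $M\in P_*$ be split. Take a breadth-first search tree in each component of its graph. Put $d_i=1$ at the roots, and determine the other $d_j$ from

$$d_im_{ij}=-d_jm_{ji}\qquad\text{for every tree edge }ij. \tag{4.3}$$

By Theorem 4.1(b), $d>0$. The computation takes $O(n^2)$ operations.

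**Theorem 4.2.** *For a split matrix $M\in P_*$ and $D=\operatorname{diag}(d)$, we have $K(DM)\le K^*(M)^3$.*

*Proof.* The value of $K$ on a block diagonal matrix is its maximum over the blocks, and an isolated index gives a zero block. So we may assume that $M$ is indecomposable. Let $o$ be the root.

Multiplying a split matrix on the left by a positive matrix $\operatorname{diag}(f)$ replaces $A$ by $\operatorname{diag}(f')A$ and $B$ by $B\operatorname{diag}(f'')$. Hence it multiplies $r_J$ by

$$\prod_{k\in J}f_k\Big/\prod_{k\le m}f_k. \tag{4.4}$$

Let $j\ne o$. The tree path from $o$ to $j$ is a shortest path, so it has no chord. Let $T$ be the vertex set of a subpath with an even number of vertices, possibly none. The minor of $A$ whose rows and columns are given by $T$ has exactly one nonzero term, and this term uses only tree edges. The same is true for $B$. By (4.3), the symmetric difference $J_0\triangle T$ is therefore a basis with ratio $1$ for $DM$.

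If the path has an even number of vertices, apply this to the whole path and to its interior. Otherwise apply it to the path without $o$ and to the path without $j$. In both cases we obtain two bases of ratio $1$ with symmetric difference $\{o,j\}$.

Now take any $f>0$ and put $K_0=K(\operatorname{diag}(f)DM)$. By (4.4) and Theorem 4.1, these two bases give $1/K_0\le f_j/f_o\le K_0$. Hence $f_i/f_j\le K_0^2$ for all $i,j$. Using (4.4) and Theorem 4.1 again, we get $K(DM)\le K_0^2\cdot K_0$. It remains to take the infimum over $f$. □

## 5. Iteration complexity

With one group fixed, the gap $y^Tz$ is linear in the other group. No second-order term restricts the step, and each group can move all the way to its best position. This leads to Algorithm 1. Its LPs have optimal solutions because their objectives are nonnegative.

> **Alternating algorithm for a split $P_*(\kappa)$-LCP**
>
> **Input:** a pair $(y,z)\in\mathcal P\times\mathcal Q$; an accuracy $\epsilon\ge0$.
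>
> **begin**
>
> choose either group as the active group;
>
> **while** $y^Tz>\epsilon$ **do**
>
> &emsp; minimize $y^Tz$ over the polyhedron of the active group, with the other group fixed;
>
> &emsp; make the other group active;
>
> **end while**
>
> **end.**

Figure 1. Algorithm 1.

The decreases available to the two groups at $(y,z)$ are

$$\Gamma_y=y^Tz-\min_{\hat y\in\mathcal P}\hat y^Tz,\qquad \Gamma_z=y^Tz-\min_{\hat z\in\mathcal Q}y^T\hat z .$$

**Lemma 5.1.** *Let $M\in P_*$ be split and $K=K(M)$. Then $\Gamma_y+\Gamma_z\ge y^Tz/K$ on $\mathcal P\times\mathcal Q$.*

*Proof.* LP duality for the minimization over $\mathcal P$ gives $\tilde z\ge0$ with $\tilde z-z\in U$ and $y^T\tilde z=\Gamma_y$. By Lemma 4.3 and Theorem 4.1, there is $\lambda\in[1/K,1]^n$ with $\lambda(\tilde z-z)\in V$. Hence

$$\hat z=z+\lambda(\tilde z-z)=(e-\lambda)z+\lambda\tilde z$$

belongs to $\mathcal Q$, and $\hat z\le(1-1/K)z+\tilde z$. Therefore

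$$y^Tz-\Gamma_z\le y^T\hat z\le(1-1/K)\,y^Tz+\Gamma_y.\qquad\square$$

**Theorem 5.1.** *Let $M$ be a split $P_*(\kappa)$-matrix, and start Algorithm 1 at a feasible pair with gap $g_0$. Every iteration after the first multiplies the gap by at most $4\kappa/(1+4\kappa)$. For $0<\epsilon<g_0$, the algorithm stops after at most*

$$1+\Big\lceil(1+4\kappa)\log\frac{g_0}{\epsilon}\Big\rceil$$

*iterations. If $(M,q)$ is rational of encoding length $L$, if $\epsilon=0$ and if vertex minimizers are used, it finds an exact solution in $O((1+\kappa)L)$ iterations.*

*Proof.* After an iteration, the group that has just moved has no decrease available. Lemma 5.1 then gives the contraction factor. The iteration bound follows from $1-t\le\exp(-t)$.

With vertex minimizers, both $y$ and $z$ are vertices after two iterations. By Cramer's rule their nonzero coordinates lie between $2^{-O(L)}$ and $2^{O(L)}$. The same is true of the gap unless it is zero. □

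The factor cannot be improved for any single split matrix. This is trivial when $K(M)=1$, and the next theorem covers the other cases.

**Theorem 5.2.** *Let $M$ be split, with $K=K(M)\in(1,\infty]$. There are a vector $q$ and a pair $(y,z)\in\mathcal P\times\mathcal Q$ such that*

$$y^Tz=1,\qquad\{\Gamma_y,\Gamma_z\}=\{0,\,1/K\}.$$

*Hence, for $M\in P_*$, the worst-case factor of an iteration after the first is exactly $4\hat\kappa(M)/(1+4\hat\kappa(M))$. For $M\notin P_*$, the algorithm can stall at a positive gap.*

*Proof.* Given $u\in V^\perp$ and $g\in U$, put $y=u_+$ and $z=g_+$, and choose $q$ so that this pair is feasible. For $\hat y\in\mathcal P$ we have $g^T(y-\hat y)=0$, and so

$$z^T(y-\hat y)=g_-^T(y-\hat y)\le g_-^Ty.$$

The same argument applies to $\mathcal Q$. Thus

$$y^Tz=u_+^Tg_+,\qquad 0\le\Gamma_y\le u_+^Tg_-,\qquad0\le\Gamma_z\le u_-^Tg_+. \tag{5.1}$$

Let $K<\infty$, and take bases that attain the maximum in (4.2). Apply Lemma 4.1 with $A$ and $B$ interchanged, and rescale the two vectors. This gives $u\in V^\perp$ and $g\in U$ with $u_i=g_i=1$ and $u_jg_j=-1/K$, all other products being zero. The gap is then $1$, and the two upper bounds in (5.1) are $0$ and $1/K$ in some order. By Lemma 5.1 both are attained.

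Let $K=\infty$. By Theorem 4.1, $A$ and $B$ are not sign-equivalent. Lemma 4.2, with $A$ and $B$ interchanged and the sign of $u$ reversed, gives $u\in V^\perp$ and $g\in U$ with $0\ne ug\ge0$. After negating both if necessary and rescaling, $u_+^Tg_+=1$. Both upper bounds in (5.1) are zero. □

The worst case can also last for many iterations.

**Proposition 5.1.** *For every $K>1$ and $N\ge1$, there is a split LCP of order $2N+1$ with $K(M)=K$ on which Algorithm 1, with a suitable start and choice of minimizers, has factor exactly $1-1/K$ in $2N$ consecutive iterations.*

*Proof.* Put $\theta=1-1/K$. For $t=1,\dots,N$ let $c_t=\theta^t$ and $\ell_t=\theta^{t-1}-\theta^t=\theta^{t-1}/K$. Take

$$A=\begin{pmatrix}-e^T\\ I\end{pmatrix},\qquad B=\begin{pmatrix}-Ke^T\\ I\end{pmatrix},\qquad q'=\begin{pmatrix}\theta^N\\ \ell\end{pmatrix},\qquad q''=Kc.$$

The ratio $r_J$ is $K$ for minors that use the first row, and $1$ for the others. So $K(M)=K$.

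Write $x'=(\zeta,\pi)$ and $x''=p$. The constraints are $0\le p\le\ell$, $\zeta\ge0$ and $\pi\ge K(\zeta e-c)_+$. The gap is

$$\theta^N\zeta+\ell^T\pi+K\sum_t p_t(c_t-\theta\zeta).$$

Let $z^k$ be given by $\zeta=\theta^k$ and the least feasible $\pi$. Let $y^k$ be given by $p_t=0$ for $t\le k$ and $p_t=\ell_t$ for $t>k$. At $z^k$ the coefficient of $p_t$ is $K(\theta^t-\theta^{k+1})$, so $y^k$ is a minimizer.

At $y^k$, with the least feasible $\pi$, the gap is the convex function

$$G_k(\zeta)=\theta^k\zeta+K\sum_{t\le k}\ell_t(\zeta-c_t)_++K\sum_{t>k}\ell_t(c_t-\zeta)_+ .$$

For $k<N$, its left and right slopes at $\theta^{k+1}$ are $0$ and $\theta^k$. So $z^{k+1}$ is a minimizer. Since $G_k(\theta^k)=\theta^{2k}$ and $G_k(\theta^{k+1})=\theta^{2k+1}$, the pairs $(y^0,z^0),(y^0,z^1),(y^1,z^1),\dots,(y^N,z^N)$ have gaps $1,\theta,\dots,\theta^{2N}$. □

## 6. Stochastic games as split problems

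Consider a game with states $1,\dots,N$ and a rational discount factor $\gamma\in(0,1)$, written in binary. Each state $i$ has a rational reward $c_i$, two outgoing arcs $(i,j)$ and $(i,k)$, and an operation $\mathrm{op}_i$, which is the maximum, the minimum or the average. Loops and parallel arcs are allowed. The value $w^*$ is the fixed point of the $\gamma$-contraction

$$F(w)_i=c_i+\gamma\,\mathrm{op}_i(w_j,w_k)$$

in the maximum norm. Simple stochastic games and mean-payoff games reduce to this form [4], [24]. After scaling the rewards, we may assume $\|c\|_\infty\le(1-\gamma)/8$.

The idea is to let the dual constraints discount values by $\gamma$, while the primal constraints discount flows by a tiny number $\beta$. Flows at different states then hardly interact, so each state can be made to maximize or to minimize. Averages are handled by a folding description of $t^2$, in the spirit of [2] and [23].

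Fix a rational $\eta\in(0,1/8]$ and put

$$\delta=(1-\gamma)\eta,\qquad \beta=\frac{\delta}{4N},\qquad\omega_l=2^{1-l}.$$

Let $d$ be the least integer with $\omega_d\le\delta/2$. An arc $a=(i,j)$ has depth $d_a=d$ if $i$ is an average state, and $d_a=1$ otherwise. Below, $l$ runs from $1$ to $d_a$.

The vector $z$ depends on free variables $w_i$ and $p_{a,l}$ through

$$t_{a,1}=w_i-\gamma w_j-c_i,\qquad t_{a,l+1}=p_{a,l}-\omega_{l+1},\qquad z^\pm_{a,l}=p_{a,l}\mp t_{a,l}. \tag{6.1}$$

For the vector $y=(y^\pm_{a,l})$, write $f_{a,l}=y^+_{a,l}-y^-_{a,l}$ and $f_{a,d_a+1}=0$. We require

$$y^+_{a,l}+y^-_{a,l}-f_{a,l+1}=\omega_l,\qquad \sum_{a\text{ out of }i}f_{a,1}-\beta\sum_{a\text{ into }i}f_{a,1}=\chi_i, \tag{6.2}$$

where $\chi_i$ is $1$, $-1$ or $0$ for a maximum, minimum or average state. Finally,

$$y\ge0,\qquad z\ge0,\qquad yz=0. \tag{6.3}$$

**Lemma 6.1.** *After Gaussian elimination, (6.1)–(6.3) is a split $P_*$-LCP that satisfies the IPC.*

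*Proof.* For $0<\tau<1$, let $L_\tau:(w,p)\mapsto z$ be the linear map obtained from (6.1) by deleting the constants and replacing $\gamma$ by $\tau$. It is injective: $z=0$ forces $p=0$ and $w_i=\tau w_j$ on all arcs, and so $w=0$. Moreover,

$$y^TL_\tau(w,p)=\sum_{a,l}p_{a,l}\big(y^+_{a,l}+y^-_{a,l}-f_{a,l+1}\big)-\sum_iw_i\Big(\sum_{a\text{ out of }i}f_{a,1}-\tau\sum_{a\text{ into }i}f_{a,1}\Big).$$

Thus (6.2) prescribes $L_\beta^Ty$. Let $U$ be the image of $L_\beta$ and $V$ the image of $L_\gamma$. Then $y$ ranges over a translate of $U^\perp$, and $z$ over a translate of $V$.

Choose $\nu>0$ with $\gamma^\nu=\beta$, and let $\varphi(t)=\operatorname{sign}(t)|t|^\nu$. Given $(w,p)$, put $\hat w_i=\varphi(w_i)$. Since $\varphi$ is strictly increasing, each arc $a=(i,j)$ has a number $\lambda_a>0$ with

$$\hat w_i-\beta\hat w_j=\varphi(w_i)-\varphi(\gamma w_j)=\lambda_a(w_i-\gamma w_j).$$

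Put $\hat p_{a,l}=\lambda_ap_{a,l}$. Then $L_\beta(\hat w,\hat p)$ arises from $L_\gamma(w,p)$ by multiplying the coordinates of each arc $a$ by $\lambda_a$. This is condition (c) of Theorem 4.1.

Take a set $J$ of $\dim U$ coordinates on which no nonzero vector of $U$ vanishes identically. By (c), the same is true for $V$, and $\dim V=\dim U$. Listing $J$ first, we can write $U$ and $V$ as the row spaces of $[\,I\ \ A\,]$ and $[\,I\ \ B\,]$. This is the form (3.2), and its matrix is in $P_*$ by Theorem 4.1.

To obtain $z>0$, take $w=0$ and choose $p_{a,l}>|t_{a,l}|$ successively. To obtain $y>0$, solve

$$2\phi_i-\beta\sum_{a=(k,i)}\phi_k=\chi_i\qquad(i=1,\dots,N).$$

There are $2N$ arcs and $N\beta\le1/4$, so this system has a solution with $\|\phi\|_\infty\le2/3$. Put $y^\pm_{a,1}=(1\pm\phi_i)/2$ on the arcs out of $i$, and $y^\pm_{a,l}=\omega_l/2$ for $l\ge2$. □

**Lemma 6.2.** *In a solution of (6.1)–(6.3), every arc satisfies $|f_{a,1}|\le2-\omega_{d_a}$. Moreover:*

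*(a) if $t_{a,1}\ne0$, then $f_{a,1}$ has the sign of $t_{a,1}$, and it equals $\pm1$ when $d_a=1$;*

*(b) if $|t_{a,1}|\le1$, then $|f_{a,1}-2t_{a,1}|\le\omega_{d_a}$;*

*(c) if $|t_{a,1}|>1$, then $|f_{a,1}|\ge1$.*

*Proof.* We omit the index $a$, except in $d_a$. We have $|f_l|\le y_l^++y_l^-=\omega_l+f_{l+1}$. Downward induction from $l=d_a+1$ gives

$$|f_l|\le2\omega_l-\omega_{d_a},\qquad y_l^++y_l^-\ge\omega_{d_a}>0.$$

Hence one of $z_l^\pm$ is zero, which means that $p_l=|t_l|$.

Put $\xi_l=f_l/(y_l^++y_l^-)\in[-1,1]$. From $y_l^+z_l^+-y_l^-z_l^-=0$ and (6.2) we get

$$t_l=\xi_l\,p_l,\qquad f_l=\xi_l(\omega_l+f_{l+1}). \tag{6.4}$$

In particular, $\xi_l=\operatorname{sign}t_l$ when $t_l\neq0$. This proves (a).

Since $2p_l=2t_{l+1}+\omega_l$, (6.4) gives $f_l-2t_l=\xi_l(f_{l+1}-2t_{l+1})$. Also $t_{l+1}=|t_l|-\omega_l/2$. If $|t_1|\le1$, then $|t_l|\le\omega_l$ for all $l\le d_a+1$, and so $|f_1-2t_1|\le2|t_{d_a+1}|\le\omega_{d_a}$. This is (b).

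If $|t_1|>1$, then $t_2>0$, and so $f_2\ge0$. By (6.4), $|f_1|=1+f_2\ge1$. □

**Theorem 6.1.** *For a game as above and $\eta\in(0,1/8]$, one can construct, in time polynomial in the encoding lengths of the game and of $\eta$, a strictly feasible split $P_*$-LCP each of whose solutions satisfies $\|w-w^*\|_\infty\le\eta$. Consequently, computing $w^*$ exactly reduces in polynomial time to solving one such LCP.*

*Proof.* We use (6.1)–(6.3). It has polynomial size because $d=O(\log(1/\delta))$. It has a solution by Lemma 6.1 and Proposition 2.1, and $w$ is recovered from $z$ by solving a linear system.

Fix a state $i$. Let $t,\bar t$ and $f,\bar f$ be the values of $t_{a,1}$ and $f_{a,1}$ on its two arcs. By (6.2) and Lemma 6.2,

$$|f+\bar f-\chi_i|\le4N\beta=\delta<1.$$

At a maximum state, $|f|,|\bar f|\le1$ and $0<f+\bar f<2$. By Lemma 6.2(a), neither of $t,\bar t$ is negative, and they are not both positive. So $\min(t,\bar t)=0$, that is, $w_i=F(w)_i$. In the same way, $\max(t,\bar t)=0$ and $w_i=F(w)_i$ at a minimum state.

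At an average state, $|f+\bar f|\le\delta$. By Lemma 6.2, $t>\delta$ implies $f>\delta/2$. Hence $t$ and $\bar t$ cannot both exceed $\delta$. Likewise, they cannot both be less than $-\delta$.

It follows that every state satisfies $|w_i|\le|c_i|+\gamma\|w\|_\infty+\delta$. Therefore $\|w\|_\infty\le1/4$, and $|t_{a,1}|\le1$ on all arcs. At an average state, Lemma 6.2(b) now gives

$$|w_i-F(w)_i|=\tfrac12|t+\bar t|\le\tfrac14(\delta+2\omega_d)\le\delta.$$

Thus $\|w-F(w)\|_\infty\le\delta$, and $\|w-w^*\|_\infty\le\delta/(1-\gamma)=\eta$.

Finally, $w^*$ solves a nonsingular rational linear system of polynomial size, obtained by fixing the optimal arcs. So its denominators have polynomial length. With an $\eta$ of polynomial length, continued fractions recover $w^*$ from $w$. □

**Remark 6.1.** A quasi-polynomial algorithm for these games has been announced in [20], and the preprint [25] announces polynomial-time approximation for concurrent games. We offer Theorem 6.1 as a statement about what split problems can express, and draw no conclusion about intractability.

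## 7. Examples

**Example 7.1.** Consider the test problems of [8].

- Examples 6.1 and 6.2 and the family of variable size are indecomposable and have a nonzero diagonal entry. They admit only one step size.
- Example 6.3 is split with $A=B$, if the entry printed as 032 is read as 0.32. It admits two step sizes.
- The nonmonotone Example 6.4 is the direct sum of $\left(\begin{smallmatrix}0&1+4\kappa\\-1&0\end{smallmatrix}\right)$ and the matrix $(1)$. It admits three, for the groups $\{s_1,x_2\}$, $\{x_1,s_2\}$ and $\{x_3,s_3\}$. Formula (4.2) confirms that its handicap is $\kappa$.

The split block in the last item becomes an LP after a row scaling. The next two examples show that this is not so in general.

**Example 7.2.** Let $m\ge3$ be odd, and let $C$ be the $m\times m$ cyclic shift with $C_{i,i+1}=1$. Put $A=I+\frac12C$ and $B=I+2C$.

The row–column graph of $I+tC$ is a single cycle. So every proper minor is zero or of the form $\pm t^k$, and the determinant is $1+t^m$. By Theorem 4.1, $M\in P_*$.

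Adding row $1$ and column $1$ to the empty minor multiplies $r_J$ by $1$. Adding them to the minor with rows and columns $2,\dots,m$ multiplies it by $(1+2^m)/(1+2^{-m})=2^m$. By (4.4), a row scaling changes both quotients by the same factor. Therefore $K^*(M)\ge2^{m/2}$.

**Example 7.3.** Take $m=3$ in Example 7.2, with $q'=e$ and $q''=-e$. Formula (4.2) gives $\hat\kappa=15/4$. For $T\subseteq\{1,2,3\}$, consider the complementary basic solution in which $s'$ and $s''$ vanish on $T$, while $x'$ and $x''$ vanish outside $T$.

| $T$ | basic entries of $y$ | basic entries of $z$ |
|---|---|---|
| $\{1\}$ | $x''_1=1,\ s'_2=1,\ s'_3=\frac12$ | $x'_1=1,\ s''_2=1,\ s''_3=-1$ |
| $\{1,3\}$ | $x''_1=1,\ s'_2=\frac34,\ x''_3=\frac12$ | $x'_1=-1,\ s''_2=-3,\ x'_3=1$ |

Run the primal simplex method with $z$ as the vector of reduced costs. By the table and cyclic symmetry, it can follow

$$\{1\}\to\{1,3\}\to\{3\}\to\{2,3\}\to\{2\}\to\{1,2\}\to\{1\}.$$

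Every pivot is nondegenerate, and every entering variable has a negative reduced cost. No LP has such a cycle. The pattern is the one found by Stickney and Watson [26] for principal pivoting.

## 8. Conclusion

For strictly feasible indecomposable $P_*(\kappa)$-LCPs with $n\ge2$, separate step sizes preserve feasibility exactly for split matrices. The right groups are then $y$ and $z$ rather than $x$ and $s$. On this class, one quantity defined by minors determines both the handicap and the exact rate of alternating minimization. The class contains linear optimization and also encodes discounted turn-based stochastic games.

We have not decided whether split $P_*$-LCPs can be solved in time polynomial in the input length alone, or whether every $P_*$-LCP reduces to a split one.
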